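\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\text{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator*{\ave}{ave}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Best Possible Power of PERMANOVA for Paired-Multinomial Data on a Taxonomic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbial communities are usually compared by choosing a distance between samples and applying a permutation test such as PERMANOVA. With standard distances, this approach loses power to node-wise tests on the taxonomic tree when only a few subtrees change. This paper proves that no choice of distance removes the loss. Suppose that $s\ll\sqrt K$ of the $K$ internal nodes change, each with effect size $\delta$. PERMANOVA with any fixed dissimilarity then needs of order $\sqrt K/(s\delta^2)$ subjects, while a node-wise test needs at most of order $\log K/\delta^2$. No metric, moment or smoothness condition is placed on the dissimilarity, and the rate is attained. For a single antisymmetric change, the bound also holds for every dissimilarity learned from the unlabelled pairs. In that setting the best possible sample size for small effects is determined at conventional error rates, including its constant, and a Euclidean distance attains it. Bounds are also given for omnibus tests over many distances, for statistics of any order, and for arbitrary analyses of a rounded or ranked distance matrix.
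\end{abstract}

\section{Introduction}

Sequencing studies of the human microbiome yield read counts on the nodes of a large taxonomic tree. A basic question is whether the composition differs between two measurements of the same subjects. The usual analysis computes a dissimilarity between every two samples and applies PERMANOVA \citep{Anderson} or ANOSIM \citep{Clarke}. Its outcome depends on the dissimilarity, and much work has gone into choosing one. Examples are the Kantorovich--Rubinstein distance on a tree \citep{Evans}, generalized UniFrac distances \citep{ChenUni}, and omnibus tests over several distances \citep{Zhao,TangS}. Kernel two-sample tests \citep{Gretton} are built in the same way.

\citet{ShiLi} took a different approach. They modelled the counts at each internal node by a paired multinomial (PairMN) distribution, conditional on the node totals, and combined the node-wise $p$-values; see \citet{TangMa} for unpaired data. In their simulations this procedure was more powerful than PERMANOVA when few subcompositions differed. The comparison used one distance. It therefore leaves open whether the weakness belongs to that distance or to distance-based testing itself. A dissimilarity can be any function of two samples. It can take a maximum over taxa, have arbitrarily heavy tails, or be fitted to the data.

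Existing theory does not settle this question. Sum-of-squares tests such as that of \citet{ChenQin} are known to be weaker than maximum tests for sparse differences \citep{CaiLiuXia}. The high-dimensional power of kernel and distance tests has been studied by \citet{Ramdas}, \citet{ZhuShao} and \citet{Chakraborty}, for specified families such as smooth functions of a coordinatewise sum. Low-degree calculations \citep{Brennan} allow arbitrary functions of a few observations, but they compare only means and variances, which does not bound the power of a test. \citet{Wein} lists the passage to thresholded statistics as an open problem. \citet{DKLP} and \citet{Hsieh} obtain such bounds in other models, mainly for polynomials of low degree in the individual coordinates. A general dissimilarity is not such a polynomial.

This paper answers the question for all dissimilarities. The bounds hold even when the dissimilarity is designed with full knowledge of the null distribution and of the possible change at every node. Only the location of the change is unknown. The starting point is the conditioning argument that Shi and Li used to obtain independent $p$-values. It implies that data under $K$ different alternatives can be produced from one null data set by $K$ independent selections. A pairwise statistic is a quadratic polynomial in the selection variables, and a quadratic threshold cannot fit many independent points. The main technical step is to use only about $1+n\delta^2$ selection variables for $n$ subjects, which gives the sharp rate with no logarithmic loss.

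Section \ref{sec:model} describes the model and the tests. Section \ref{sec:power} gives the bounds on power and the exact optimal sample size. Section \ref{sec:tree} shows that the rates are attained and compares them with node-wise testing. Section \ref{sec:discuss} contains a discussion, and all proofs are in the Appendix. Throughout, $C$ and $c$ are positive constants, absolute unless stated otherwise, and $\ave$ denotes an arithmetic mean.

\section{Paired Multinomial Data and Distance-Based Tests}\label{sec:model}

\subsection{Null and alternative distributions on a taxonomic tree}

Let $v_1,\dots,v_K$ be the internal nodes, with parents listed before their children. The data $\X=(\X_1,\dots,\X_n)$ come from independent and identically distributed subjects. Each $\X_i=(\X_{i1},\X_{i2})$ is a pair of count trees, and its two sequencing depths have an arbitrary joint law. At node $v_k$, with totals $N_{it}^{(k)}$,
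\[
(\bP_{i1}^{(k)},\bP_{i2}^{(k)})\sim G_k,\qquad
\X_{it}^{(k)}\sim \mbox{Multinomial}(N_{it}^{(k)},\bP_{it}^{(k)}),\quad t=1,2.
\]
The latent pairs are independent across nodes and of the depths, and the multinomial draws are conditionally independent. This is the hierarchical PairMN model, with mean subcompositions $\bpi_t^{(k)}=\Exp\bP_{it}^{(k)}$.

Fix any null distribution $\Prob_0$ of this form. For $S\subset\{1,\dots,K\}$, let $\Prob_S$ be obtained by replacing $G_k$ with the probability measure $(1+g_k)G_k$ for each $k\in S$. Write $\Prob_k$ for $\Prob_{\{k\}}$. For one subject, let $\cF_k$ be generated by the depths and the counts at $v_1,\dots,v_k$, and put $f_k=\Exp_0[g_k\mid\cF_k]$. The likelihood ratio of that subject's counts is
\begin{equation}\label{eq:mart}
\prod_{k\in S}(1+f_k),\qquad\mbox{where }\ \Exp_0[f_k\mid\cF_{k-1}]=0 .
\end{equation}
For a pair $x=(x_1,x_2)$, let $x^*=(x_2,x_1)$. Two conditions are used.

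\medskip\noindent
{\bf Condition A.} $|f_k|\le\delta$ for all $k$, where $0<\delta\le1$.

\smallskip\noindent
{\bf Condition B.} $\Prob_0$ is invariant under $x\mapsto x^*$, and $f_k(x^*)=-f_k(x)$ for all $k$.

\medskip
Condition A defines the effect size and holds if $|g_k|\le\delta$. It is relaxed in Theorem \ref{th:ext}. Condition B says that the change favors one ordering of a pair over the other. Both hold if the depths and the $G_k$ are exchangeable and
\begin{equation}\label{eq:example}
g_k=\delta\,(P^{(k)}_{1,1}-P^{(k)}_{2,1}),
\end{equation}
where $P_{t,1}^{(k)}$ is the latent proportion of the first child in measurement $t$. This alternative moves the first entry of $\bpi_1^{(k)}-\bpi_2^{(k)}$ from $0$ to $\delta\omega_k$, where $\omega_k=\Exp_0(P^{(k)}_{1,1}-P^{(k)}_{2,1})^2$.

\subsection{PERMANOVA and tests of order $D$}

A \emph{fixed dissimilarity} is any symmetric real function $d^2$ of two count trees. For $\ep\in\{\pm1\}^n$, let $\X^\ep$ be the data with pair $i$ swapped whenever $\ep_i=-1$. PERMANOVA with subjects as strata is equivalent to the permutation test based on $Q(\X)=\sum_{i<j}A_{ij}$, where
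\[
A_{ij}=d^2(\X_{i1},\X_{j2})+d^2(\X_{i2},\X_{j1})-d^2(\X_{i1},\X_{j1})-d^2(\X_{i2},\X_{j2}).
\]
Indeed, the total sum of squares is unchanged by swaps, and up to such invariant terms $Q$ is a negative multiple of the within-group sum of squares. One has
\begin{equation}\label{eq:perm}
Q(\X^\ep)=\sum_{i<j}A_{ij}\ep_i\ep_j,\qquad p=2^{-n}\#\{\ep:Q(\X^\ep)\ge Q(\X)\}.
\end{equation}

A \emph{learned dissimilarity} is a symmetric matrix on the $2n$ samples that may depend in any way on all the samples and on their pairing, but not on the order within pairs. Formula \eqref{eq:perm} still holds. Learned dissimilarities include the ranks used by ANOSIM, kernels with a data-driven bandwidth, nearest-neighbor graphs, and distances computed after any unsupervised embedding or selection of taxa.

More generally, a statistic has \emph{order $D$} if it is a sum of arbitrary real functions, each involving at most $D$ subjects. A \emph{$(D,M)$-test} is
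\[
\varphi=\Gamma\big(1\{Q_1>0\},\dots,1\{Q_M>0\}\big),
\]
where the $Q_l$ have order $D$ and $\Gamma:\{0,1\}^M\to\{0,1\}$ is fixed. An \emph{adaptive $(D,M)$-test} is a test such that, for every data set $x$,
\begin{equation}\label{eq:class}
\varphi(x^\ep)=\Gamma\big(1\{q_1(\ep)>0\},\dots,1\{q_M(\ep)>0\}\big)
\end{equation}
for some polynomials $q_l$ of degree at most $D$, which may depend on $x$. Permutation critical values are unchanged by swaps. Hence PERMANOVA with a learned dissimilarity is an adaptive $(2,1)$-test, and the minimum $p$-value test over $M$ such dissimilarities is an adaptive $(2,M)$-test.

\section{Power of Distance-Based Tests}\label{sec:power}

\subsection{A finite-sample bound for every distance}

The first lemma reduces the tree model to a model of independent signs, whatever the depths and the latent distributions. Finding one biased coordinate among many is a standard hard problem for restricted procedures \citep{Shamir}.

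\begin{lemma}\label{lem:coins}
Under Condition A there are a map $\chi$ and a random variable $U$ with the following property for every $S$. If $Y_1,\dots,Y_K$ are independent signs, independent of $U$, with mean $\delta$ for $k\in S$ and mean $0$ otherwise, then $\chi(Y,U)$ has the law of one subject under $\Prob_S$. If Condition B also holds, one can take $\chi(-y,u)=\chi(y,u)^*$.
\end{lemma}

Now let $Y$ be an $n\times K$ matrix of independent signs, and let $\ep\circ Y$ be $Y$ with row $i$ multiplied by $\ep_i$. In the next lemma, $\Exp_0$ means that all entries are fair, and $\Exp_k$ means that the entries of column $k$ have mean $\delta$ instead.

\begin{lemma}\label{lem:key}
Let $\cC$ be a class of functions $\{\pm1\}^n\to\{0,1\}$. Suppose that, for every partition of $\{1,\dots,n\}$ into at most $m$ blocks, $\cC$ has Vapnik--Chervonenkis (VC) dimension at most $V(m)$ on the vectors that are constant on blocks, where $V(m)\ge1$. Let $U$ be independent of $Y$, and let $\varphi(Y,U)$ be such that $\ep\mapsto\varphi(\ep\circ y,u)$ belongs to $\cC$ for all $y$ and $u$. Then
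\[
\ave_k|\Exp_k\varphi-\Exp_0\varphi|\le\frac{C}{\sqrt K}\sum_{j\in\mathbb Z}e^{-j^2/8}\,V\big(C(1+n\delta^2+j^2)\big)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{th:main}
Under Condition A, every $(D,M)$-test satisfies, for all $n$, $K$ and $1\le s\le K$,
\begin{equation}\label{eq:main}
\ave_{|S|=s}|\Exp_S\varphi-\Exp_0\varphi|\le s\,\Big\{\frac{M\log(2M)}{K}\Big\}^{1/2}\Big\{C\Big(1+\frac{n\delta^2}{D}\Big)\Big\}^{D/2}.
\end{equation}
Under Conditions A and B, \eqref{eq:main} with $s=1$ holds for every adaptive $(D,M)$-test.
\end{theorem}

\begin{corollary}\label{cor:perm}
Suppose that Condition A holds and $\Prob_0$ is invariant under swaps. For every fixed dissimilarity, the PERMANOVA $p$-value satisfies
\[
\ave_{|S|=s}\Prob_S(p\le\alpha)\le\alpha+C\Big\{\frac{s(1+n\delta^2)}{\sqrt K}\Big\}^{1/4}.
\]
If Condition B also holds, then for every learned dissimilarity
\[
\ave_k\Prob_k(p\le\alpha)\le\alpha+C\,\frac{1+n\delta^2}{\sqrt K}.
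\]
\end{corollary}

\begin{remark}
The results apply to any subcollection of the nodes, with $K$ replaced by its size. Under Conditions A and B, the number of nodes at which PERMANOVA has power at least $\alpha+\eta$ is therefore at most $C(1+n\delta^2)^2/\eta^2$, however large the tree is. A distance can select which subtrees are monitored, but it cannot raise their number above this limit.
\end{remark}

\subsection{The optimal distance and its exact sample size}

For small effects, the constant can be identified. Consider a sequence of models satisfying Conditions A and B in which $K\to\infty$ and
\begin{equation}\label{eq:regime}
\Exp_0f_k^2=\sigma^2\ \mbox{ for all }k,\qquad \delta=O(\sigma),\qquad\sigma\to0,\qquad \frac{n\sigma^2}{\sqrt{2K}}\to\lambda\in(0,\infty).
\end{equation}
Here $\sigma^2$ is the chi-squared divergence contributed by one subject. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $\rho>0$, define
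\[
H_\rho(u)=\sup_{z}\{\Phi(z+\sqrt u)-\rho\,\Phi(z)\},\qquad u\ge0,
\]
and let $\bar H_\rho$ be the least concave majorant of $H_\rho$.

\begin{theorem}\label{th:exact}
Under \eqref{eq:regime}, every sequence of adaptive $(2,1)$-tests satisfies
\begin{equation}\label{eq:envelope}
\limsup\Big\{\ave_k\Exp_k\varphi-\rho\,\Exp_0\varphi\Big\}\le\bar H_\rho(\lambda^2)\qquad\mbox{for all }\rho>0.
\end{equation}
Let $F=(f_1,\dots,f_K)$, and place the two samples of subject $i$ at $F(\X_i)$ and $F(\X_i^*)$ in $\mathbb R^K$. PERMANOVA at level $\alpha$ with the resulting learned Euclidean distance has average power converging to $\Phi(\lambda-z_\alpha)$.
\end{theorem}

\begin{corollary}\label{cor:size}
Let $0<\alpha<\beta<1$, $\mu=z_\alpha+z_{1-\beta}$ and $\rho=\Phi'(z_{1-\beta})/\Phi'(z_\alpha)$. Suppose that
\begin{equation}\label{eq:tangent}
\beta-\rho\alpha-\mu\,\Phi'(z_{1-\beta})/2\ge(1-\rho)_+ .
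\end{equation}
Under \eqref{eq:regime} with $\lambda<\mu$, no learned dissimilarity gives PERMANOVA at level $\alpha$ a limiting average power of $\beta$ or more. If $\lambda\ge\mu$, the distance of Theorem \ref{th:exact} does so.
\end{corollary}

Condition \eqref{eq:tangent} holds for $\alpha=0.05$ with $\beta=0.8$ or $0.9$, and whenever $\beta=1-\alpha$. In these cases the smallest sample size that any distance can achieve is
\begin{equation}\label{eq:nstar}
n\sim(z_\alpha+z_{1-\beta})\,\frac{\sqrt{2K}}{\sigma^2}.
\end{equation}
If $f_k(x)=\psi_k(x_1)-\psi_k(x_2)$, the optimal test is PERMANOVA with the fixed Euclidean distance between the vectors $(\psi_1,\dots,\psi_K)$. Learning the distance then gains nothing to first order.

\subsection{Unbounded likelihood ratios and other uses of the distance matrix}

The next theorem shows that a polynomial sample size is needed without Condition A, and also when the distances are not simply added up.

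\begin{theorem}\label{th:ext}
(a) Fix $r>1$, $\delta_0$, $D$, $M$ and $0<\gamma<(r-1)/(rD)$. In place of Condition A, suppose that $\log\Exp_0(1+g_k)^r\le\delta^2$ for all $k$, where $0<\delta\le\delta_0$. If $K\to\infty$ and $1+n\delta^2\le K^\gamma$, then $\ave_k|\Exp_k\varphi-\Exp_0\varphi|\to0$ uniformly over $(D,M)$-tests. If $D=2$ and $\Prob_0$ is invariant under swaps, PERMANOVA at level $\alpha$ with any fixed dissimilarity has limiting average power at most $\alpha$.

(b) Assume Condition A. Let $\varphi$ be any function of the matrix of a fixed dissimilarity between the $2n$ labelled samples, with each entry recorded to $B$ bits. Then
\[
\ave_{|S|=s}|\Exp_S\varphi-\Exp_0\varphi|\le C\,s\,n\sqrt{B/K}.
\]
The same holds with $B=\log(2n)$ if $\varphi$ depends only on the ranks of the unrounded dissimilarities.
\end{theorem}

A change in the parameters of a Dirichlet distribution satisfies the moment condition in (a) for some $r>1$. A shift in the mean of a nondegenerate logistic-normal distribution satisfies it for every $r$, so that a shift of fixed size requires $K^{1/2-o(1)}$ subjects. Part (b) covers ordination, clustering and supervised classification based on the recorded matrix.

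\section{Comparison with Node-Wise Tests on the Taxonomic Tree}\label{sec:tree}

Consider the alternatives \eqref{eq:example}, with exchangeable depths and $G_k$. Suppose that for some $c_0>0$ and all $k$,
\begin{equation}\label{eq:cover}
\omega_k\ge c_0,\qquad\Prob_S\big(N^{(k)}_{i1}>0,\ N^{(k)}_{i2}>0\big)\ge c_0
\end{equation}
for the sets $S$ considered. The second requirement says that each node is covered by reads in a positive fraction of the subjects.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:example} and \eqref{eq:cover}, and let $C$ depend only on $c_0$, $\alpha$ and $D$. Each of the following tests has level $\alpha$ under $\Prob_0$ and power at least $1-\alpha$ under every $\Prob_S$ with $|S|=s$.
\begin{enumerate}
\item[(a)] A Bonferroni combination of node-wise tests, if $n\delta^2\ge C\log(2K)$ and $s\ge1$.
\item[(b)] A $(D,1)$-test, if $1\le s\le\sqrt K$ and $n\delta^2\ge C(\sqrt K/s)^{2/D}$. For $D=2$, PERMANOVA with a fixed Euclidean distance also qualifies.
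\item[(c)] A Bonferroni combination of $M\le K$ PERMANOVA tests, if $s=1$ and $n\delta^2\ge C\log(2M)\sqrt{K/M}$.
\end{enumerate}
\end{theorem}

Theorems \ref{th:main} and \ref{th:upper} and Corollary \ref{cor:perm} give the following orders for the required value of $n\delta^2$.

\begin{center}
\begin{tabular}{lcl}
\hline
Test & Changed nodes & Required $n\delta^2$\\
\hline
Best fixed distance & $s\ll\sqrt K$ & $\sqrt K/s$\\
Best learned distance & $1$ & $\sqrt K$\\
Best omnibus of $M$ distances & $1$ & $\sqrt{K/M}$, up to logarithms\\
Best statistic of fixed order $D$ & $s\ll\sqrt K$ & $(\sqrt K/s)^{2/D}$\\
Node-wise tests & $s\ge1$ & at most $\log K$\\
\hline
\end{tabular}
\end{center}

For one changed node, the gap between the best distance and node-wise testing is exponential. By \eqref{eq:main}, closing it requires either an omnibus test over $K^{1-o(1)}$ distances or a statistic whose terms involve at least $c\log K$ subjects at a time.

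\section{Discussion}\label{sec:discuss}

This paper has shown that the advantage of node-wise testing for sparse changes cannot be removed by designing a better distance. A node-wise test first accumulates evidence over subjects and then searches over subtrees. A distance must combine the subtrees while it sees only two samples, and at that stage the changed subtree is not yet recognizable. Formula \eqref{eq:nstar} gives the resulting cost and can serve as a benchmark for any proposed distance.

The proofs of Theorems \ref{th:main} and \ref{th:exact} use only the martingale property \eqref{eq:mart} and the stated conditions, so they apply to other data with that structure. In particular, the first bound of Corollary \ref{cor:perm} holds for two independent groups of equal size with unrestricted permutations, by the same proof, when the two groups have the same null law.

The results have some limits. They concern changes of unknown location, and a distance aimed at a known subtree can be powerful there. The bounds for learned distances and the exact constant are proved for one changed node under Condition B. Without that condition, the unlabelled data may reveal where the change lies. The test in Theorem \ref{th:upper}(a) uses a Hoeffding threshold, and no claim is made about the $F$ calibration of \citet{ShiLi} for growing $K$. The exact constant for several changed nodes remains open.

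\newpage
\section*{Appendix - Proofs}

The following standard results are used. The influence of variable $i$ on a multilinear polynomial is the sum of the squared coefficients of the monomials containing $i$.

\begin{enumerate}
\item[(R1)] If $(w_k,y_k)$, $k\le K$, are independent and $\cC$ is a class of indicator functions of VC dimension at most $V$, where $V\ge1$, then
\[
\Exp\sup_{h\in\cC}\Big|\sum_k\{w_kh(y_k)-\Exp w_kh(y_k)\}\Big|\le C\Big(V\sum_k\Exp w_k^2\Big)^{1/2}.
\]
This follows from symmetrization, Dudley's entropy bound and the covering bound for VC classes \citep[Chapters 2.2, 2.3 and 2.6]{VW}.
\item[(R2)] If $b_1,\dots,b_n$ are independent and centered with $|b_i|\le\delta$, then $T=\sum_{i<j}a_{ij}b_ib_j$ satisfies $\Exp e^{tT}\le\exp(Ct^2\delta^4|a|^2)$ for $|t|\le c/(\delta^2|a|)$, where $|a|^2=\sum_{i<j}a_{ij}^2$ \citep{RV}.
\item[(R3)] Let $q$ be multilinear of degree at most two, with variance one and all influences at most $\tau$. Let $\eta_i$ be independent, with mean zero, variance one and bounded third absolute moments, and let $G$ be a standard normal vector. Then $\sup_t|\Prob(q(\eta)\le t)-\Prob(q(G)\le t)|\le C\tau^{1/16}$ \citep[Theorem 2.1]{MOO}.
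\item[(R4)] If $q$ has degree at most two and $\Var\, q(G)=1$, then $\Prob(|q(G)-t|\le x)\le C\sqrt x$ for all $t$ and $x>0$ \citep{CW}.
\item[(R5)] A sum of independent centered variables $\xi_j$ with total variance $\nu^2>0$ is within $L^1$-Wasserstein distance $C\sum_j\Exp|\xi_j|^3/\nu^2$ of $N(0,\nu^2)$ \citep{Goldstein}.
\end{enumerate}

\subsection*{Proof of Lemma \ref{lem:coins}}

Draw one subject $X$ from $\Prob_0$. Given $X$, draw independent signs $Y_k$ with means $f_k(X)/\delta$. For nonempty $I$, conditioning on $\cF_{\max I-1}$ in \eqref{eq:mart} gives
\[
\Exp\prod_{k\in I}Y_k=\delta^{-|I|}\,\Exp_0\prod_{k\in I}f_k=0 .
\]
Thus $Y$ is uniform on $\{\pm1\}^K$. Let $\chi(y,U)$ have the conditional law of $X$ given $Y=y$. Giving the signs in $S$ mean $\delta$ multiplies the joint law by $\prod_{k\in S}(1+\delta Y_k)$. The conditional expectation of this product given $X$ is $\prod_{k\in S}(1+f_k)$, as required.

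Under Condition B, $(X^*,-Y)$ has the same null law as $(X,Y)$. One may therefore define $\chi$ for $y_1=1$ and extend it by $\chi(-y,u)=\chi(y,u)^*$. \qed

\subsection*{Proof of Lemma \ref{lem:key}}

Let $\mu$ be the law of a sum of $n$ independent signs with mean $\delta$. Put $t_j=\delta n+j\sqrt n$ and $I_j=[t_j,t_j+\sqrt n)$. Hoeffding's inequality gives $\mu(I_j)\le Ce^{-j^2/4}$. Let $\Exp_{k,t}$ denote expectation when column $k$ is uniform among the sign vectors with sum $t$ and the other columns are fair. Then $\Exp_k=\sum_t\mu(t)\Exp_{k,t}$. Fix $j$ with $\mu(I_j)>0$.

\medskip\noindent
{\it Step 1: steering one column with few signs.}
We construct a partition into at most $C(1+n\delta^2+j^2)$ blocks and a possibly randomized rule $z\mapsto\ep(z)$, with $\ep(z)$ constant on blocks. For uniform $z\in\{\pm1\}^n$, the law $\nu$ of $\sum_i\ep_i(z)z_i$ will satisfy
\begin{equation}\label{eq:weight}
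\sum_{t\in I_j,\ \mu(t)>0}\mu(t)^2/\nu(t)\le C\mu(I_j).
\end{equation}
Let $m=\lceil12(2+|t_j|/\sqrt n)^2\rceil$, so that $m+1\le C(1+n\delta^2+j^2)$. Let $n_0$ be a large absolute constant.

Suppose first that $\delta>1/2$, $n<n_0$ or $m>n/2$. Then $n\le C(1+n\delta^2+j^2)$, so singletons can be used as blocks. Draw a sign vector $\zeta$ whose sum has law $\mu(\cdot\mid I_j)$, and put $\ep_i=z_i\zeta_i$. The left side of \eqref{eq:weight} equals $\mu(I_j)^2$.

Otherwise, take $m$ blocks of size $\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$. The remaining indices, at least $n/2$ of them, form a last block whose sign is always $+1$. Let $R_1,\dots,R_m$ be the sums of $z$ over the small blocks. By H\"older's inequality, $\Exp|R_l|\ge(\Exp R_l^2)^{3/2}/(\Exp R_l^4)^{1/2}\ge\sqrt{\ell/3}$. Hence
\[
\Exp\sum_l|R_l|\ge\sqrt{mn/12}\ge|t_j|+2\sqrt n,\qquad \Var\sum_l|R_l|\le\Exp\sum_lR_l^2\le n/2 .
\]
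By the inequalities of Chebyshev and Markov, with probability at least $3/8$ both $\sum_l|R_l|\ge|t_j|$ and $\max_l|R_l|\le\sqrt n$.

Choose the signs of the small blocks in turn, each time moving the partial sum in the direction of $t_j$. On the event above, the partial sum reaches or crosses $t_j$, and it stays within $\sqrt n$ of $t_j$ from then on. The sum over the last block is independent of these choices. By the local limit theorem for the binomial distribution, it takes each value of the correct parity in $[-2\sqrt n,2\sqrt n]$ with probability at least $c/\sqrt n$. Therefore $\nu(t)\ge c/\sqrt n$ for every $t\in I_j$ with the parity of $n$. Since $\delta\le1/2$, one also has $\max_t\mu(t)\le C/\sqrt n$, and \eqref{eq:weight} follows.

\medskip\noindent
{\it Step 2: producing all alternatives from one null matrix.}
Let $Z$ be a fair $n\times K$ matrix. Relabel the row indices in Step 1 by an independent uniform permutation $\pi$, the same for all columns. The use of random blocks with a common sign is borrowed from \citet{Peres}. Apply the rule to column $k$, with fresh randomization, to obtain $\ep^{(k)}$. Put
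\[
T_k=\sum_i\ep_i^{(k)}Z_{ik},\qquad w_k=1\{T_k\in I_j\}\,\mu(T_k)/\nu(T_k).
\]
Given $\pi$, the pairs $(w_k,\ep^{(k)})$ are independent and identically distributed. They satisfy $\Exp w_k=\mu(I_j)$ and $\Exp w_k^2\le C\mu(I_j)$.

Column $k$ of $\ep^{(k)}\circ Z$ is exchangeable because of $\pi$. The other columns are fair and independent of it. Given $T_k=t$, this matrix therefore has the law underlying $\Exp_{k,t}$. The random function $h_0(\ep)=\varphi(\ep\circ Z,U)$ belongs to $\cC$, does not depend on $k$, and satisfies
\[
\Exp\, w_kh_0(\ep^{(k)})=\sum_{t\in I_j}\mu(t)\Exp_{k,t}\varphi .
\]
Given $\pi$, let $(w',\ep')$ be a copy of $(w_1,\ep^{(1)})$ independent of everything else. The matrix $\ep'\circ Z$ is fair and independent of $w'$, so $\Exp\,w'h_0(\ep')=\mu(I_j)\Exp_0\varphi$. For any fixed signs $\xi_k$, it follows that
\begin{align*}
\sum_k\xi_k\sum_{t\in I_j}\mu(t)(\Exp_{k,t}\varphi-\Exp_0\varphi)
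&\le\Exp\sup_{h\in\cC}\sum_k\xi_k\big\{w_kh(\ep^{(k)})-\Exp[w'h(\ep')\mid\pi]\big\}\\
&\le C\big\{K\mu(I_j)\,V\big(C(1+n\delta^2+j^2)\big)\big\}^{1/2},
\end{align*}
where (R1) is applied conditionally on $\pi$. Take $\xi_k$ to be the sign of $\Exp_k\varphi-\Exp_0\varphi$, sum over $j$, and divide by $K$. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Let $\cC$ be the class of functions on the right side of \eqref{eq:class}, with $\Gamma$ fixed. On vectors that are constant on $m$ blocks, the polynomials of degree at most $D$ form a space of dimension at most $v=\{e(1+m/D)\}^D$. If $\cC$ shatters $N\ge v$ such vectors, Sauer's lemma gives $2^N\le(eN/v)^{vM}$. One may thus take $V(m)=CM\log(2M)\{e(1+m/D)\}^D$. Note that
\[
1+\frac{C(1+n\delta^2+j^2)}D\le C'\Big(1+\frac{n\delta^2}D\Big)\Big(1+\frac{j^2}D\Big),\qquad \Big(1+\frac{j^2}D\Big)^{D/2}\le8^{D/2}e^{j^2/16}.
\]
The bound in Lemma \ref{lem:key} is therefore at most $\Lambda/\sqrt K$, where
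\[
\Lambda=\{M\log(2M)\}^{1/2}\{C(1+n\delta^2/D)\}^{D/2}.
\]

Represent each subject by Lemma \ref{lem:coins}, using row $i$ of $Y$ for subject $i$. As $\ep_i$ varies, the data of subject $i$ take at most two values. A function of $D$ subjects becomes a function of $D$ signs, which is a polynomial of degree at most $D$. Hence Lemma \ref{lem:key} applies to every $(D,M)$-test.

For general $s$, fix $S$ with $|S|=l<s$. Give the columns in $S$ mean $\delta$ and absorb them into $U$. The same argument applied to the other $K-l$ columns gives
\[
\ave_{k\notin S}|\Exp_{S\cup\{k\}}\varphi-\Exp_S\varphi|\le\Lambda/\sqrt{K-l}.
\]
Build a uniformly random set of size $s$ one node at a time. Since $\sum_{l<s}(K-l)^{-1/2}\le2s/\sqrt K$, the triangle inequality gives \eqref{eq:main}.

Under Condition B, multiplying row $i$ by $-1$ swaps the two samples of subject $i$. By \eqref{eq:class}, Lemma \ref{lem:key} then applies directly to adaptive tests. \qed

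\subsection*{Proof of Corollary \ref{cor:perm}}

The second statement is Theorem \ref{th:main} with $D=2$ and $M=1$, because $\Prob_0(p\le\alpha)\le\alpha$.

For the first, put $\Delta=s(1+n\delta^2)/\sqrt K$, and assume $\Delta\le1$ since otherwise there is nothing to prove. Let $\hat p$ be the fraction of $J$ independent uniform vectors $\ep$ with $Q(\X^\ep)\ge Q(\X)$. Then $\Exp[\,|\hat p-p|\mid\X]\le1/(2\sqrt J)$. Given these vectors, each difference $Q(\X)-Q(\X^\ep)$ has order two, so $1\{\hat p\le t\}$ is a $(2,J)$-test.

Let $h(x)$ be the average of $1\{x\le t\}$ over $t\in[\alpha,\alpha+\eta]$. This function is $1/\eta$-Lipschitz, and $\Exp_0h(p)\le\alpha+\eta$. Replace $p$ by $\hat p$, apply Theorem \ref{th:main}, and replace $\hat p$ by $p$ again. This gives
\begin{equation}\label{eq:ramp}
\ave_{|S|=s}\Prob_S(p\le\alpha)\le\alpha+\eta+\frac1{\eta\sqrt J}+C\Delta\sqrt{J\log(2J)} .
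\end{equation}
Take $J=\lceil1/\Delta\rceil$ and $\eta=\Delta^{1/4}$. \qed

\subsection*{Proof of Theorem \ref{th:exact}}

Let $Z=(Z_1,\dots,Z_n)$ be null data. Define
\[
b_k=(f_k(Z_i))_{i\le n},\qquad u_k=(b_{ki}b_{kj})_{i<j},
\]
and let $\mathbf B$ be the matrix with columns $b_k$. Write $\Prob_b$ for the law of independent signs $\ep_i$ with means $b_i$. If $\ep\sim\Prob_{b_k}$ given $Z$, each subject of $Z^\ep$ has density
\[
\tfrac12\{1+f_k(x)\}+\tfrac12\{1-f_k(x^*)\}=1+f_k(x)
\]
with respect to its null law. Hence $Z^\ep\sim\Prob_k$, while fair signs give $Z^\ep\sim\Prob_0$. Conditionally on $Z$, the test thresholds a quadratic polynomial in $\ep$.

Two lemmas are needed. Constants in this proof may depend on $\lambda$, $\rho$ and the bound on $\delta/\sigma$.

\begin{lemma}\label{lem:geometry}
Under \eqref{eq:regime}, $\|\mathbf B\|_{\rm op}^2\le C\delta^2(n+K)$ with probability tending to one. Moreover, for every fixed $T$,
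\begin{equation}\label{eq:geometry}
\sup_{|a|\le1}\ave_k\ip a{b_k}^2=o_P(1),\qquad
\sup_{|a|\le1}\ave_k\min\{\ip a{u_k}^2,T^2\}\le\lambda^2+o_P(1).
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Reveal the nodes in order, for all subjects at once. Given the earlier nodes, the entries of $b_k$ are independent, centered and bounded by $\delta$. For fixed unit vectors $a$ and $w$, Azuma's inequality gives $\Prob(|a^\top\mathbf Bw|>x)\le2e^{-x^2/(2\delta^2)}$. A union bound over $1/4$-nets of sizes $9^n$ and $9^K$ proves the norm bound. The first part of \eqref{eq:geometry} follows because $\delta^2(n+K)/K\to0$.

For the second part, fix an integer $J$. Let $\mathcal W$ consist of the vectors in $[-T,T]^K$ whose entries are multiples of $1/J$. For $w\in\mathcal W$, put $L_k=\sum_{l\le k}w_lu_l$, so that
\[
|L_k|^2=\sum_{l\le k}w_l^2|u_l|^2+2\sum_{l\le k}w_l\ip{L_{l-1}}{u_l}.
\]
Since $|u_l|^2\le n^2\delta^4/2=O(K)$, the first sum is at most $R^2/2$ for $R=C_TK$ with a suitable constant $C_T$. Stop the second sum at the first $k$ with $|L_k|>R$. It is a martingale whose increments satisfy (R2) conditionally, with scale $T\delta^2R$. By the exponential Markov inequality, its stopped value exceeds $C'T\delta^2RK$ with probability at most $\exp\{-(cC'-C)K\}$. Choose $C'$ large enough, depending on $T$ and $J$, for a union bound over $\mathcal W$.

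Now $\delta^2RK=o(K^2)$. With probability tending to one, therefore, no process is stopped and
\[
|L_K|^2\le\sum_kw_k^2|u_k|^2+o(K^2)\qquad\mbox{for all }w\in\mathcal W.
\]
Each $|u_k|^2$ is an unnormalized $U$-statistic with mean $\binom n2\sigma^4\sim\lambda^2K$ and relative variance $O(1/n)$. Hence $\ave_k\big||u_k|^2/K-\lambda^2\big|=o_P(1)$. Uniformly over $\mathcal W$, this gives $|L_K|^2/K^2\le\lambda^2x+o_P(1)$, where $x=\ave_kw_k^2$.

Given $|a|\le1$, obtain $w_k$ by truncating $\ip a{u_k}$ to $[-T,T]$ and rounding toward zero. Then $x\le\ave_kw_k\ip a{u_k}\le|L_K|/K$. Thus $x^2\le\lambda^2x+o_P(1)$, and so $x\le\lambda^2+o_P(1)$. Rounding changes each square by at most $2T/J$, and $J$ is arbitrary. \qed

\medskip
The next lemma is a version of the regularity lemma of \citet{DSTW}. A short proof of the form needed here is included. Moments refer to fair signs. Call $q$ \emph{flat} if $\Var\,q\le\tau(\Exp q)^2$. Call it \emph{regular} if it is not flat and all its influences are at most $\tau\Var\,q$.

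\begin{lemma}\label{lem:regular}
For each $\tau\in(0,1)$ there is $L(\tau)$ with the following property. Every multilinear $q$ of degree at most two has a decision tree of depth at most $L(\tau)$ such that, with probability at least $1-\tau$, its restriction to a random leaf is flat or regular.
\end{lemma}

\noindent{\it Proof.}
Query the most influential variable until the restriction is flat or regular. Let $W(q)=\sum_I2^{|I|}\hat q(I)^2$, where the $\hat q(I)$ are the coefficients. Then $\Exp q^2\le W(q)\le4\Exp q^2$. If $q$ is neither flat nor regular, its largest influence exceeds $\tau^2\Exp q^2/2\ge\tau^2W(q)/8$. Querying variable $i$ reduces the expected value of $W$ by $\sum_{I\ni i}2^{|I|-1}\hat q(I)^2$, which is at least the influence of $i$.

If $E_t$ is the event of stopping within $t$ queries, it follows that
\[
\Exp[q^2;E_t^c]\le4(1-\tau^2/8)^t\,\Exp q^2\le\Exp q^2/2
\]
for some $t=t(\tau)$. Bonami's inequality $\Exp q^4\le81(\Exp q^2)^2$ and the Cauchy--Schwarz inequality then give $\Prob(E_t)\ge1/324$. Repeat the argument $C\log(2/\tau)$ times at the leaves where the procedure has not stopped. \qed

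\medskip\noindent
{\it Proof of \eqref{eq:envelope}.}
By a subsequence argument and boundedness, it suffices to consider deterministic $b_k$ satisfying \eqref{eq:geometry} with $o(1)$ in place of $o_P(1)$. The quantity to be bounded, uniformly over quadratic polynomials $q$, is
\[
\Psi(q)=\ave_k\Prob_{b_k}(q>0)-\rho\,\Prob_{\rm fair}(q>0).
\]
Fix $\tau$ and apply Lemma \ref{lem:regular}. The probability of a leaf under $\Prob_{b_k}$ is its fair probability times a factor between $(1-\delta)^{L(\tau)}$ and $(1+\delta)^{L(\tau)}$. Up to an error $\tau+o(1)$, it is therefore enough to bound $\Psi(q)$ for flat and for regular $q$.

Write $q(\ep)=q_0+\ip\ell\ep+\sum_{i<j}a_{ij}\ep_i\ep_j$. Let $A$ be the symmetric matrix with off-diagonal entries $a_{ij}$ and zero diagonal. Under $\Prob_{b_k}$, write $\ep_i=b_{ki}+(1-b_{ki}^2)^{1/2}\eta_i$, where the $\eta_i$ are independent, standardized and uniformly bounded. Expanding gives
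\begin{equation}\label{eq:expand}
q(\ep)=q(\eta)+\ip a{u_k}+R_k,\qquad \Exp R_k^2\le C\{\ip\ell{b_k}^2+|Ab_k|^2+\delta^4\Var\,q\}.
\end{equation}
The first part of \eqref{eq:geometry}, applied to $\ell$ and to the rows of $A$, shows that $\ave_k\Exp R_k^2=o(1)\Var\,q$.

Suppose that $q$ is flat. The case $q\equiv0$ is trivial, so normalize $|q_0|=1$. Then $|a|\le\sqrt\tau$. By \eqref{eq:geometry} with $T=1/(3\sqrt\tau)$, the fraction of $k$ with $|\ip a{u_k}|\ge1/3$ is at most $9\tau\lambda^2+o(1)$. By \eqref{eq:expand} and Chebyshev's inequality, $q$ has the sign of $q_0$ except with probability $C\tau+o(1)$. This holds both under fair signs and on average over $k$. Hence
\[
\Psi(q)\le(1-\rho)_++C\tau+o(1),\qquad\mbox{and}\qquad (1-\rho)_+=H_\rho(0)\le\bar H_\rho(\lambda^2).
\]

Suppose that $q$ is regular, and normalize $\Var\,q=1$. By \eqref{eq:expand}, (R3) and (R4),
\begin{equation}\label{eq:gauss}
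\ave_k\big|\Prob_{b_k}(q>0)-\Prob(q(G)+\ip a{u_k}>0)\big|\le C\tau^{1/16}+o(1).
\end{equation}
The same approximation holds under fair signs, with no shift. The quadratic part is now split according to its spectrum, as in \citet{DKN}.

In an eigenbasis of $A$, and since ${\rm tr}\,A=0$,
\[
q(G)=q_0+\sum_j\{\tilde\ell_j\tilde G_j+\theta_j(\tilde G_j^2-1)/2\}.
\]
Call $j$ large if $|\theta_j|>\tau$ or $|\tilde\ell_j|>\tau$. There are at most $3/\tau^2$ large indices. Let $A=A'+A''$, where $A'$ is the part of $A$ on the large indices. Let $W$ be $q_0$ plus the large terms, and let $\nu^2$ be the variance of the sum of the other terms. That sum is independent of $W$, and the third absolute moments of its terms add up to at most $C\tau\nu^2$. By (R5) and (R4), $q(G)$ is within Kolmogorov distance $C\tau^{1/3}$ of $W+\nu G_0$, where $G_0$ is standard normal and independent of $W$.

The nuclear norm of $A'$ is at most $C/\tau$. Hence $\ave_k|b_k^\top A'b_k|=o(1)$ by \eqref{eq:geometry}. Since $A''_{ii}=-A'_{ii}$, one also has $\sum_i|A''_{ii}|b_{ki}^2\le C\delta^2/\tau=o(1)$. Let $a''=(A''_{ij})_{i<j}$, which satisfies $|a''|\le\nu$. Put $\mu_k=\ip{a''}{u_k}/\nu$, or $\mu_k=0$ if $\nu=0$. As $\ip a{u_k}=b_k^\top Ab_k/2$, these estimates give $\ave_k|\ip a{u_k}-\nu\mu_k|=o(1)$. Applying (R4) once more and conditioning on $W$,
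\begin{align*}
\Psi(q)&\le\ave_k\Prob(W+\nu(G_0+\mu_k)>0)-\rho\,\Prob(W+\nu G_0>0)+C\tau^{1/16}+o(1)\\
&\le\ave_kH_\rho(\mu_k^2)+C\tau^{1/16}+o(1).
\end{align*}
The function $H_\rho$ is nondecreasing and tends to one. For each $T$, Jensen's inequality and \eqref{eq:geometry} therefore give
\[
\ave_kH_\rho(\mu_k^2)\le\bar H_\rho(\lambda^2+o(1))+1-H_\rho(T^2).
\]
Let $K\to\infty$, then $T\to\infty$ and $\tau\to0$. This proves \eqref{eq:envelope}.

\medskip\noindent
{\it Attainment.}
For the stated distance, $Q(Z^\ep)$ is a positive multiple of $\sum_{i<j}a_{ij}\ep_i\ep_j$, where $a_{ij}=\ip{F(Z_i)}{F(Z_j)}$. Equivalently, $a=\sum_lu_l$. The $f_k$ are orthogonal, so $\Exp a_{12}^2=K\sigma^4$. Azuma's inequality gives $\Exp a_{12}^4\le CK^2\delta^8$. Hence $|a|^2=\binom n2K\sigma^4\{1+o_P(1)\}$.

By Lemma \ref{lem:geometry}, $\|A\|_{\rm op}\le2\|\mathbf B\|_{\rm op}^2=o_P(|a|)$, because $\sqrt K/n\to0$. After division by $|a|$, all influences and all eigenvalues thus tend to zero. By (R3) and (R5), the permutation distribution tends to $N(0,1)$ and the critical value tends to $z_\alpha$.

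It remains to find the shift in \eqref{eq:gauss}. Write $\ip a{u_k}=|u_k|^2+\sum_{l\ne k}\ip{u_l}{u_k}$. The first term is $\binom n2\sigma^4\{1+o_P(1)\}$. The second is a degenerate $U$-statistic with kernel $f_k(x)f_k(y)\sum_{l\ne k}f_l(x)f_l(y)$. Its variance is at most $\binom n2\delta^4K\sigma^4=o(n^4\sigma^8)$. Hence $\ip a{u_k}/|a|\to\lambda$ in probability, uniformly in $k$. By \eqref{eq:gauss}, the average power tends to $\Phi(\lambda-z_\alpha)$. \qed

\subsection*{Proof of Corollary \ref{cor:size}}

For $u>0$, the supremum defining $H_\rho(u)$ is attained at $z=-\sqrt u/2-(\log\rho)/\sqrt u$. Therefore
\[
H_\rho'(u)=\frac1{2\sqrt u}\,\Phi'\Big(\frac{\sqrt u}2-\frac{\log\rho}{\sqrt u}\Big),\qquad
\{\log H_\rho'\}'(u)=\frac{(\log\rho)^2}{2u^2}-\frac1{2u}-\frac18 .
\]
So $H_\rho$ is strictly convex on an interval $[0,u_0]$ and concave afterwards, with $u_0=0$ if $\rho=1$.

At $u=\mu^2$ the maximizer is $-z_\alpha$. Thus $H_\rho(\mu^2)=\beta-\rho\alpha$ and $H_\rho'(\mu^2)=\Phi'(z_{1-\beta})/(2\mu)>0$. Condition \eqref{eq:tangent} says that the tangent at $\mu^2$ lies on or above $H_\rho$ at zero. This forces $\mu^2>u_0$. The tangent then majorizes $H_\rho$ on $[u_0,\infty)$ by concavity, and on $[0,u_0]$ by convexity.

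For $\lambda<\mu$ it follows that $\bar H_\rho(\lambda^2)<\beta-\rho\alpha$. By \eqref{eq:envelope}, the limiting average power at level $\alpha$ is then below $\beta$. For $\lambda\ge\mu$, one has $\Phi(\lambda-z_\alpha)\ge\beta$. \qed

\subsection*{Proof of Theorem \ref{th:ext}}

(a) Split the subjects into $m\le1+n\delta^2$ blocks of size at most $\lceil\delta^{-2}\rceil$. For node $k$, the latent likelihood ratio $L$ of a block satisfies $\Exp_0L^r\le e^{1+\delta_0^2}$. Choose $\gamma'$ with $\gamma/(r-1)<\gamma'<1/D-\gamma$. Put $\Lambda=K^{\gamma'}$ and $R=\lceil\Lambda\log^2K\rceil$. For each block, draw $R$ independent null candidates together with their latent variables.

For each node $k$ separately, accept a candidate with probability $\min(L/\Lambda,1)$. In each block, select the first accepted candidate, or the last candidate if none is accepted. Let $\kappa=\Exp_0(L-\Lambda)_+\le e^{1+\delta_0^2}\Lambda^{1-r}$. An accepted candidate has density $\min(L,\Lambda)/(1-\kappa)$, which is within total variation $\kappa$ of the density $L$. The selected data are therefore within total variation
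\[
m\{e^{1+\delta_0^2}\Lambda^{1-r}+e^{-R/(2\Lambda)}\}=o(1)
\]
of $\Prob_k$, for large $K$ and uniformly in $k$.

Encode the selection by $y^{(k)}\in\{0,1\}^{mR}$. These vectors are independent over $k$, because the latent variables are independent across nodes. A statistic of order $D$ of the selected data is a polynomial of degree at most $D$ in $y$, with coefficients that depend only on the candidates. An independent copy of $y^{(k)}$ selects null data. As in Step 2 of the proof of Lemma \ref{lem:key}, (R1) with weights $\pm1$ gives
\[
\ave_k|\Exp_k\varphi-\Exp_0\varphi|\le o(1)+C\{M\log(2M)(mR+1)^D/K\}^{1/2}.
\]
This tends to zero because $D(\gamma+\gamma')<1$. The statement on PERMANOVA follows from the argument for \eqref{eq:ramp}, with $J$ fixed as $K\to\infty$, and then $J\to\infty$ with $\eta=J^{-1/4}$.

(b) Use Lemma \ref{lem:coins}. As $\ep$ varies, the data range over at most $4n$ count trees. The function $\ep\mapsto\varphi$ is determined by the table of the at most $8n^2$ dissimilarities between them. There are at most $2^{8n^2B}$ recorded tables and at most $(8n^2)^{8n^2}$ rankings with ties. The VC dimension of a finite class is at most the binary logarithm of its size. Lemma \ref{lem:key} thus applies with $V(m)=Cn^2B$. General $s$ is handled as in the proof of Theorem \ref{th:main}. \qed

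\subsection*{Proof of Theorem \ref{th:upper}}

(a) At node $k$, take the difference between the two observed proportions of the first child if both totals are positive, and zero otherwise. This variable lies in $[-1,1]$. It has mean zero whenever $\bpi_1^{(k)}=\bpi_2^{(k)}$, and mean at least $c_0^2\delta$ if $k\in S$. Reject if, for some node, its sum over subjects exceeds $\{2n\log(2K/\alpha)\}^{1/2}$ in absolute value. Hoeffding's inequality gives both the level and the power.

(b) For one count tree, let $\psi_k$ be the observed proportion of the first child of $v_k$ minus its null mean, with $\psi_k=0$ if the total is zero. Put $W_{ik}=\psi_k(\X_{i1})-\psi_k(\X_{i2})\in[-1,1]$. For $k\notin S$, $W_{ik}$ has conditional mean zero given the earlier nodes. For $k\in S$, it has mean $\mu_k\ge c_0^2\delta$. Define
\[
Q=\sum_kE_k,\qquad E_k=\sum_{|I|=D}\ \prod_{i\in I}W_{ik},\qquad N=\binom nD .
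\]
The terms with $k\notin S$ are martingale differences with second moments at most $N$, so their sum has variance at most $KN$. Rejecting when $Q>(KN/\alpha)^{1/2}$ therefore has level $\alpha$.

For $k\in S$, $\Exp_SE_k=N\mu_k^D$. Expanding in the variables $W_{ik}-\mu_k$ gives
\[
\Var\,E_k\le\sum_{j=1}^D\binom nj\binom{n-j}{D-j}^2\mu_k^{2(D-j)}\le N^2\mu_k^{2D}\sum_{j=1}^D\Big(\frac{D^2}{n\mu_k^2}\Big)^j .
\]
Take the constant $C$ in the theorem large. By Minkowski's inequality, the standard deviation of $\sum_{k\in S}E_k$ is then an arbitrarily small fraction of its mean. That mean is at least $sN(c_0^2\delta)^D$, which is an arbitrarily large multiple of $\sqrt{KN}$. Chebyshev's inequality gives the power.

For $D=2$, $Q=\sum_{i<j}\ip{W_i}{W_j}$ is half the PERMANOVA statistic for the Euclidean distance between the vectors $(\psi_k)$. By Chebyshev's inequality, its permutation critical value is at most $(\sum_{i<j}\ip{W_i}{W_j}^2/\alpha)^{1/2}$. Since $\Exp_S\ip{W_1}{W_2}^2\le2K+2s^2\le4K$, this is $O(\sqrt{KN})$ with probability at least $1-\alpha/2$. The same argument then gives the power.

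(c) Divide the nodes into $M$ groups of size at most $2K/M$, and use the distance of part (b) within each group. By (R2), the permutation critical value at level $\alpha/M$ is at most $C\log(2M/\alpha)(\sum_{i<j}\ip{W_i}{W_j}^2)^{1/2}$, where the inner product is taken over the group. Apply the argument of (b) to the group that contains the changed node. \qed

\end{document}
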